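# FROM SMOOTHED OBSERVATIONS TO PROCESS MODELS: THE EXACT CONDITION FOR CONVERGENCE IN NESTED DISTANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scenario model for multistage stochastic optimization can be obtained by convolving the empirical measure of $n$ independent sample paths with a kernel. Pflug and Pichler proved that this model is consistent in nested distance under conditions on the process, the kernel, and the bandwidth. We determine exactly when consistency holds. We assume only that the process and the kernel, a probability density, have finite moments of the order of the distance. With probability one, simultaneously for all kernels and all sequences of bandwidth vectors, the model converges to the true process if and only if the bandwidths tend to zero and the observed histories after which the process can branch occupy $o(n)$ cells of the grid defined by the bandwidths. For a scalar bandwidth, $h_n\to0$ and $nh_n^D\to\infty$ therefore suffice, where $D$ is the dimension of a path without its last stage. These two conditions are also necessary if the process has a density. For processes with a density and scalar bandwidths tending to zero we identify all limit points. They are copies of the true process in which the future is disclosed early, and at critical bandwidths the disclosure is described by a Poisson process.

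**Key words.** stochastic optimization, nested distance, adapted Wasserstein distance, kernel smoothing

**AMS subject classifications.** 90C15, 60B10, 62G20

## 1. Introduction

The solution of a multistage stochastic optimization problem depends on the distribution of the scenarios and on what is known about them at each stage. The nested distance of Pflug [16] and Pflug and Pichler [17], also called the adapted Wasserstein distance, accounts for both. The empirical measure of $n$ observed paths generally fails in this distance, because the first value of a path already identifies its continuation.

Pflug and Pichler [18] proposed to convolve the empirical measure with a kernel of bandwidth $h_n$. Their main result [18, Theorem 4] gives convergence in probability, in the nested distance of order one. It requires a density with compact convex support, continuous in the interior and bounded above and away from zero, together with Lipschitz conditional distributions and a compactly supported kernel. Among the conditions on the bandwidth is $nh_n^M/|\log h_n|\to\infty$, where $M$ is the dimension of an entire path.

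The closest later result is due to Hou [12, Theorem 2.8]. It gives almost sure convergence of order one for every law with a finite first moment, for the Gaussian kernel and $h_n=n^{-1/(M+2)}$. Blanchet, Larsson, Park, and Wiesel [7] allow other kernels and orders, with bounds that are effective when the bandwidth is large compared with the Wasserstein error of the empirical measure. Rates under regularity assumptions are given in [12] and by Acciaio, Hou, and Pammer [2], and fixed bandwidths are studied in [13, 21]. Backhoff, Bartl, Beiglböck, and Wiesel [4] and Acciaio and Hou [1] obtain consistency and rates by rounding the paths to a grid instead. These consistency results provide sufficient conditions.

We prove a necessary and sufficient condition (Theorem 1). It holds for every order $r\ge1$, every law with a finite $r$th moment, and every kernel density with a finite $r$th moment. The exceptional null set does not depend on the kernel or the bandwidths, so both may be chosen from the data. The condition is that the bandwidths tend to zero and that, at each stage, the observed histories after which the process can branch occupy $o(n)$ grid cells. For a law with a density and a scalar bandwidth it becomes
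$$
h_n\to0\qquad\text{and}\qquad nh_n^{D}\to\infty,
$$
where $D<M$ is the dimension of a path without its last stage. This range includes bandwidths with $nh_n^M\to0$, for which the density estimator is not even consistent in $L^1$ (Devroye [9]).

We then describe what happens below the threshold. For a law with a density and scalar bandwidths tending to zero, Theorem 2 identifies every limit point of the smoothed models. The limit has the correct distribution of paths, but its filtration may be too large.

The exponent $D$ has a counterpart in the equivalence theorem of Devroye and Krzyżak [10] for kernel regression, where only the dimension of the explanatory variable enters. Counting paths with a common rounded history is also central to [4]. Uniformity in the bandwidth was studied for classical kernel estimators by Einmahl and Mason [11]. Our results concern convergence and its limits, and we do not derive rates.

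**Outline of the paper.** Section 2 expresses convergence in nested distance through prediction errors. Section 3 collects facts on convolutions and occupied cells, and section 4 relates these to the prediction errors. Section 5 contains the main theorem. Section 6 identifies the limits for small bandwidths and discusses the choice of the bandwidth. Three auxiliary proofs are given in the appendix.

## 2. The nested distance and prediction errors

### 2.1. The nested distance

Throughout, $T\ge2$ and $r\ge1$ are fixed, and
$$
\Xi=\mathbb R^{m_1}\times\dots\times\mathbb R^{m_T},\qquad D_t=m_1+\dots+m_t,\qquad D_0=0,\qquad M=D_T,
$$
with all $m_t\ge1$. The deterministic stage $0$ is omitted, and $x_{s:t}=(x_s,\dots,x_t)$. We use the maximum norm; the choice of norm does not affect convergence. Products and inequalities of vectors are understood coordinatewise.

The limits in section 6 carry more information than their values reveal. We therefore allow side information from the start.

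**Definition 1.** A *model* $\mathbb P$ is the law of a process $S=(S_1,\dots,S_T)$ with the filtration it generates. Here $S_t=(X_t,W_t)$ takes values in $E_t=\mathbb R^{m_t}\times E_t'$ with $E'_t$ Polish. We call $X$ the *values* and $W$ the *side information*, and we assume $\mathbb E\|X\|^r<\infty$. A coupling $(S,\tilde S)$ of two models is *bicausal* if, for every $t$, the conditional law of $S$ given $(S_{1:t},\tilde S_{1:t})$ equals that given $S_{1:t}$, and likewise with the roles exchanged. The *nested distance* is defined by
$$
\mathsf{dl}_r(\mathbb P,\tilde{\mathbb P})^r=\inf\mathbb E\|X-\tilde X\|^r,
$$
where the infimum is over all bicausal couplings.

The nested distance satisfies the triangle inequality (cf. [6]). A law on $\Xi$ is regarded as a model without side information. Adding side information $W_t$ that is a measurable function of $X_{1:t}$ changes no distance.

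### 2.2. A criterion for convergence

For a measurable function $\psi$ of $S$ with values in $[0,1]$, define the *prediction error*
$$
V_t(\psi;\mathbb P)=\inf_g\mathbb E\big(\psi(S)-g(S_{1:t})\big)^2 .
$$
The infimum over measurable $g$ is attained by the conditional expectation.

**Lemma 1.** *If $\psi:\Xi\to[0,1]$ is a Lipschitz function of the values, then*
$$
|V_t(\psi;\mathbb P)-V_t(\psi;\tilde{\mathbb P})|\le2\operatorname{Lip}(\psi)\,\mathsf{dl}_r(\mathbb P,\tilde{\mathbb P}).
$$

*Proof.* Under a bicausal coupling, $\mathbb E(\psi(X)-g(\tilde S_{1:t}))^2\ge V_t(\psi;\mathbb P)$ for every $g$. If $0\le g\le1$, replacing $X$ by $\tilde X$ changes the left side by at most $2\operatorname{Lip}(\psi)\mathbb E\|X-\tilde X\|$. Minimize over $g$ and the coupling, and use symmetry. ∎

For a converse we equip all state spaces with metrics bounded by one. On Euclidean spaces we take $\min\{1,\|x-y\|\}$, on spaces of probability measures the associated Wasserstein distance, and on products the maximum. Each $E_t$ carries a countable family $\Psi_t$ of Lipschitz functions with values in $[0,1]$ which determines weak convergence [3, section 5.1]. We fix such families and regard $\psi\in\Psi_t$ as a function of $S_t$.

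The next statement is a variant of the known equivalence of the nested topology and Hellwig's information topology [5]. We prove the form that we need.

**Proposition 1.** *Let $\mathbb P_n$ and $\mathbb P$ be models on the same spaces, with processes $S^n$ and $S$. Suppose that $S^n\to S$ in law, that $\mathbb E\|X^n\|^r\to\mathbb E\|X\|^r$, and that*
$$
\liminf_n V_t(\psi;\mathbb P_n)\ge V_t(\psi;\mathbb P)\qquad(1\le t<T,\ \psi\in\Psi_{t+1}).\tag{1}
$$
*Then $\mathsf{dl}_r(\mathbb P,\mathbb P_n)\to0$.*

*Proof.* We construct, by induction on $t$, couplings under which the distance between $S_{1:t}$ and $S^n_{1:t}$ tends to zero in probability. For $t=1$ they exist by weak convergence. Suppose they are given for some $t<T$. By disintegration we may realize them on one probability space with a common $S_{1:t}$.

Fix $\psi\in\Psi_{t+1}$, and let $g$ and $g_n$ be its optimal predictors in the two models. For every bounded Lipschitz function $c$,
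$$
\mathbb E(g_n-c)^2(S^n_{1:t})=\mathbb E\big(\psi(S^n_{t+1})-c(S^n_{1:t})\big)^2-V_t(\psi;\mathbb P_n).
$$
By weak convergence and (1), the upper limit of this expression is at most $\mathbb E(g-c)^2(S_{1:t})$, which is arbitrarily small for a suitable $c$. Moreover, $c(S^n_{1:t})\to c(S_{1:t})$ in $L^2$. Hence $g_n(S^n_{1:t})\to g(S_{1:t})$ in $L^2$.

Every subsequence has a further subsequence along which this convergence holds almost surely for all $\psi\in\Psi_{t+1}$. Along it, the transition law of $\mathbb P_n$ at $S^n_{1:t}$ converges weakly to that of $\mathbb P$ at $S_{1:t}$, almost surely. The expected Wasserstein distance of these laws, for the bounded metric, therefore tends to zero along the full sequence. We couple them optimally and measurably [20, Corollary 5.22], which completes the induction.

The resulting couplings are bicausal, since they are compositions of couplings of the transition laws. Under them $\|X-X^n\|\to0$ in probability. Weak convergence and convergence of the moments make $\|X^n\|^r$ uniformly integrable, so $\mathbb E\|X-X^n\|^r\to0$. ∎

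## 3. Convolution and occupied cells

From now on $P$ is a law on $\Xi$ with a finite $r$th moment, $\mathbb P$ is the associated model, and $X\sim P$. We write $P_t$ for the law of $X_{1:t}$. The observations $\xi_1,\xi_2,\dots$ are independent paths with law $P$, and $\hat P_n=\frac1n\sum_{i\le n}\delta_{\xi_i}$.

We shall repeatedly use McDiarmid's inequality [8, Theorem 6.2]. If a function of $n$ independent variables changes by at most $c/n$ when one variable is changed, then each one-sided deviation from its mean by more than $\varepsilon$ has probability at most $\exp(-2n\varepsilon^2/c^2)$.

### 3.1. The smoothed empirical measure

**Definition 2.** A *kernel* is a probability density $k$ on $\Xi$ with a finite $r$th moment. For $Z\sim k$ and a *bandwidth* $h=(h^{(1)},\dots,h^{(M)})\in(0,\infty)^M$, let $k_h$ be the density of $hZ$. The marginal densities of the first $t$ stages are denoted by $k^t$ and $k_h^t$. The *smoothed model* $\mathbb P_{n,h}$ is the model of the law $\hat P_n*k_h$. A bandwidth is *scalar* if all its entries agree.

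For a fixed sample, $\mathbb P_{n,h}$ is the law of
$$
Y=\xi_I+hZ,
$$
where $I$ is uniform on $\{1,\dots,n\}$ and independent of $Z$. We write $\mathsf E_n$ for the expectation over $(I,Z)$ alone. By the strong law of large numbers, almost surely
$$
\hat P_n\to P\ \text{weakly and with convergence of the $r$th moments.}\tag{2}
$$
On this event $\hat P_n*k_{h_n}$ converges in the same sense, for every kernel and every sequence $h_n\to0$.

The necessity part of the main theorem requires a comparison of an arbitrary kernel with the Gaussian one. The following lemma is an elementary instance of the comparison principle of Shapiro [19]. It is essential that the exponent of the remainder exceed the dimension.

**Lemma 2.** *Let $\varphi$ be the standard normal density on $\mathbb R^d$, and let $\kappa$ be a probability density on $\mathbb R^d$ with a finite first moment. There is a constant $K=K(\kappa,d)$ such that*
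$$
\|\mu*\varphi_b\|_1\le2^{d+1}\|\mu*\kappa_h\|_1+KR^{-(d+1)}
$$
*for every signed measure $\mu$ of total variation at most one, every $R\ge1$, and all bandwidths with $b\ge Rh$.*

*Proof.* The signed measure $\Delta=\delta_0-\kappa_h$ has total variation at most $2$, and
$$
\delta_0=\kappa_h*\sum_{q=0}^d\Delta^{*q}+\Delta^{*(d+1)}.
$$
Convolving with $\mu*\varphi_b$ gives
$$
\|\mu*\varphi_b\|_1\le2^{d+1}\|\mu*\kappa_h\|_1+\|\varphi_b*\Delta^{*(d+1)}\|_1 .
$$
For a smooth integrable $u$ with integrable derivatives,
$$
\|u*\Delta\|_1\le\sum_{l=1}^dh^{(l)}\|\partial_lu\|_1\int|z_l|\kappa(z)\,dz.
$$
Apply this bound $d+1$ times. Each derivative $\partial_l$ of $\varphi_b$ contributes a factor $1/b^{(l)}$, and $h^{(l)}/b^{(l)}\le1/R$. ∎

### 3.2. Occupied cells

Fix a stage $t$ and put $d=D_t$. A bandwidth $h$ divides $\mathbb R^d$ into the *cells* $\prod_{l\le d}[a_lh^{(l)},(a_l+1)h^{(l)})$, $a\in\mathbb Z^d$. Only the first $d$ entries of $h$ matter here.

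**Definition 3.** For a Borel set $A\subset\mathbb R^{D_t}$, let $N_n(A,h)$ be the number of cells $C$ such that $\xi_{i,1:t}\in A\cap C$ for some $i\le n$. Its deterministic counterpart is
$$
\gamma_n(A,h)=\sum_C\min\{P_t(A\cap C),\,1/n\}.
$$

Both quantities are monotone and subadditive in $A$. If $h\le b\le2h$, each cell of either grid meets at most $3^d$ cells of the other, so
$$
3^{-d}N_n(A,h)\le N_n(A,b)\le3^dN_n(A,h).\tag{3}
$$
For $j\in\mathbb N_0^d$ write $2^{-j}=(2^{-j_1},\dots,2^{-j_d})$. If an integer $a\ge0$ is added to every entry of $j$, then
$$
N_n(A,2^{-j})\le N_n(A,2^{-j-a})\le2^{ad}N_n(A,2^{-j}).\tag{4}
$$
Counting the cells that meet $[-R,R]^d$ yields
$$
\gamma_n(A,h)\le P(\|X\|>R)+\frac1n\prod_{l\le d}\Big(\frac{2R}{h^{(l)}}+2\Big).\tag{5}
$$

**Lemma 3.** *Fix $t$ and $A$. Almost surely, for every sequence $h_n\to0$, we have $N_n(A,h_n)/n\to0$ if and only if $\gamma_n(A,h_n)\to0$.*

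The proof is given in Appendix A.

## 4. Relations of prediction errors to occupied cells

In this section we fix $1\le t<T$ and a Lipschitz function $\psi:\Xi\to[0,1]$. Put $d=D_t$ and $x_i=\xi_{i,1:t}$. Let $g(x)$ and $v(x)$ be the mean and the variance of $\psi(X)$ under a fixed version of the conditional law given $X_{1:t}=x$. Define the residuals and their signed measure by
$$
e_i=\psi(\xi_i)-g(x_i),\qquad\mu_n=\frac1n\sum_{i=1}^ne_i\,\delta_{x_i}.
$$
In the true model the residual cannot be predicted. The smoothed model has the correct prediction error in the limit precisely when the convolution averages the residuals out.

**Proposition 2.** *Almost surely, for every kernel and every sequence $h_n\to0$,*
$$
V_t(\psi;\mathbb P_{n,h_n})\to V_t(\psi;\mathbb P)\quad\Longleftrightarrow\quad\|\mu_n*k^t_{h_n}\|_1\to0.
$$

*Proof.* Choose bounded Lipschitz functions $c_q$ converging to $g$ in $L^2(P_t)$. We work on the event where the strong law holds for $e_i^2$ and for $(g-c_q)^2(x_i)$, for all $q$. Write
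$$
\psi(Y)-e_I-c_q(Y_{1:t})=\big[\psi(Y)-\psi(\xi_I)\big]+\big[g(x_I)-c_q(x_I)\big]+\big[c_q(x_I)-c_q(Y_{1:t})\big].
$$
In $L^2(\mathsf E_n)$ the first and third brackets tend to zero, and the norm of the second tends to $\|g-c_q\|_{L^2(P_t)}$. As $q$ is arbitrary, the distances of $\psi(Y)$ and of $e_I$ from the subspace of functions of $Y_{1:t}$ differ by $o(1)$. Also $\mathsf E_ne_I^2\to V_t(\psi;\mathbb P)$. With $\bar e_n=\mathsf E_n[e_I\mid Y_{1:t}]$ we obtain
$$
V_t(\psi;\mathbb P_{n,h_n})=V_t(\psi;\mathbb P)-\mathsf E_n\bar e_n^{\,2}+o(1).
$$
By Bayes' formula $\mathsf E_n|\bar e_n|=\|\mu_n*k^t_{h_n}\|_1$. Since $|\bar e_n|\le1$, the assertion follows. ∎

The next proposition is the main step. Uniformity in the bandwidth comes from counting the partitions that grids induce on the sample, a device familiar from data-driven histograms (cf. Lugosi and Nobel [15]).

**Proposition 3.** *Almost surely, for every kernel and every sequence $h_n\to0$,*
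$$
\|\mu_n*k^t_{h_n}\|_1\to0\quad\Longleftrightarrow\quad N_n(\{v>0\},h_n)/n\to0.
$$

*Proof. Step 1: an event that involves neither the kernel nor the bandwidths.* Condition on $x_1,\dots,x_n$. The $e_i$ are then independent and centered with variances $v(x_i)$, and each lies in an interval of length one. For $j\in\mathbb N_0^d$ put
$$
\alpha(j)=\sum_C|\mu_n(C)|,\qquad\beta(j)=\|\mu_n*\varphi_{2^{-j}}\|_1,
$$
where $C$ runs through the cells of the grid $2^{-j}$. By the Cauchy–Schwarz inequality, the conditional mean of $\alpha(j)$ is at most
$$
\frac1n\sum_C\Big(\sum_{i:\,x_i\in C}v(x_i)\Big)^{1/2}\le\big(N_n(\{v>0\},2^{-j})/n\big)^{1/2}.
$$

Next let $c_d=\min_{[-1,1]^d}\varphi>0$, and suppose that $y$ and $x_i$ lie in the same cell $C$. By Jensen's inequality, the conditional mean of $|\mu_n*\varphi_{2^{-j}}(y)|$ is at least that of $n^{-1}|e_i|\varphi_{2^{-j}}(y-x_i)$. Since $|e_i|\ge e_i^2$, it is at least $c_dv(x_i)/(n\operatorname{vol}C)$. Integrating over the occupied cells shows that the conditional mean of $\beta(j)$ is at least $c_d\,\eta\,N_n(\{v\ge\eta\},2^{-j})/n$ for every $\eta>0$.

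The dyadic intervals in coordinate $l$ induce successively finer partitions of $\{1,\dots,n\}$. Let $J_l$ consist of $0$ and of the levels at which this partition changes. Then $|J_l|\le n$, so $J=J_1\times\dots\times J_d$ has at most $n^d$ elements. It depends only on $x_1,\dots,x_n$. For every $j\in\mathbb N_0^d$ there is $j^-\in J$ with $j^-\le j$ whose grid induces the same partition of the sample. In particular, $\alpha$ and the counts $N_n$ agree at $j$ and $j^-$.

Changing one residual changes $\alpha(j)$ and $\beta(j)$ by at most $1/n$. By McDiarmid's inequality and a union bound over $J$, outside an event of probability $2n^de^{-2\sqrt n}$ we have
$$
\alpha(j)\le\big(N_n(\{v>0\},2^{-j})/n\big)^{1/2}+n^{-1/4},\tag{6}
$$
$$
\beta(j^-)\ge c_d\,\eta\,N_n(\{v\ge\eta\},2^{-j})/n-n^{-1/4}\tag{7}
$$
for all $j\in\mathbb N_0^d$ and all $\eta>0$. By the Borel–Cantelli lemma, almost surely (6) and (7) hold for all large $n$. We also require the strong law for the indicators of $\{0<v(x_i)<\eta\}$, $\eta$ rational.

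Now fix a sample in this event, a kernel, and a sequence $h_n\to0$. Choose $j_n$ with $h_n\le2^{-j_n}<2h_n$ in the first $d$ coordinates. All entries of $j_n$ tend to infinity. By (3) we may count cells in the grid $2^{-j_n}$.

*Step 2: few cells imply cancellation.* Fix an integer $a\ge0$, and move every $x_i$ to the lower corner of its cell in the grid $2^{-j_n-a}$. The displacement is at most $2^{1-a}h_n$ in each coordinate, and the displaced measure has total variation $\alpha(j_n+a)$. Therefore
$$
\|\mu_n*k^t_{h_n}\|_1\le\alpha(j_n+a)+\sup_{\|z\|\le2^{1-a}}\|k^t(\cdot-z)-k^t\|_1.
$$
If $N_n(\{v>0\},h_n)/n\to0$, the first term tends to zero by (4) and (6). The second term does not depend on $n$ and tends to zero as $a\to\infty$, because translation is continuous in $L^1$.

*Step 3: cancellation implies few cells.* Suppose that $\|\mu_n*k^t_{h_n}\|_1\to0$, and fix $a$ and $\eta$. For large $n$ we have $j_n-a\in\mathbb N_0^d$, and $b=2^{-(j_n-a)^-}$ satisfies $b\ge2^ah_n$. By (4), (7), and Lemma 2,
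$$
c_d\,\eta\,2^{-ad}\,\frac{N_n(\{v\ge\eta\},2^{-j_n})}n\le n^{-1/4}+2^{d+1}\|\mu_n*k^t_{h_n}\|_1+K2^{-a(d+1)}.
$$
Hence the upper limit of $N_n(\{v\ge\eta\},2^{-j_n})/n$ is at most $K2^{-a}/(c_d\eta)$. As $a$ is arbitrary, it is zero. For rational $\eta$ it follows that
$$
\limsup_nN_n(\{v>0\},2^{-j_n})/n\le P_t(0<v<\eta),
$$
and the right side tends to zero with $\eta$. ∎

## 5. Almost sure convergence of the nested distance

For $1\le t<T$ fix a version of the conditional law of $X_{t+1}$ given $X_{1:t}=x$. The *branching set* $B_t\subset\mathbb R^{D_t}$ is the Borel set of those $x$ for which this law is not a point mass.

**Theorem 1 (exact condition for convergence).** *Let $P$ be any law on $\Xi$ with a finite $r$th moment. There is an event of probability one on which, for every kernel $k$ in the sense of Definition 2 and every sequence $h_n\in(0,\infty)^M$, the following are equivalent:*

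(i) $\mathsf{dl}_r(\mathbb P,\mathbb P_{n,h_n})\to0$;

(ii) $h_n\to0$ *and* $N_n(B_t,h_n)/n\to0$ *for* $t=1,\dots,T-1$;

(iii) $h_n\to0$ *and* $\gamma_n(B_t,h_n)\to0$ *for* $t=1,\dots,T-1$.

**Remark 1.** Rounding the observations to the grid of $h_n$ produces a scenario tree whose nodes at stage $t$ are the occupied cells. If $P_{T-1}(B_{T-1})=1$, the counting condition in (ii) says that this tree has $o(n)$ inner nodes. The number of leaves is irrelevant, and so is the shape of the kernel.

**Example 1.** Suppose that $X_{1:T-1}$ takes its values in a set that can be covered by $O(h^{-s})$ cubes of side $h$, such as a compact smooth submanifold of dimension $s$. Then (iii) holds for scalar bandwidths with $h_n\to0$ and $nh_n^s\to\infty$. If $X_{1:T-1}$ takes countably many values, then $\gamma_n(B_t,h)\le\sum_x\min\{P_t(\{x\}),1/n\}\to0$, and every sequence $h_n\to0$ gives convergence.

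*Proof of Theorem 1.* Enlarge $\Psi_{t+1}$ so that it contains the $m_{t+1}$ functions obtained by applying $\frac12+\frac1\pi\arctan$ to one coordinate. For $\psi\in\Psi_{t+1}$ let $v_\psi$ be the conditional variance, computed from the fixed version of the conditional law. Then $\{v_\psi>0\}\subset B_t$, and $B_t$ is the union of the finitely many sets $\{v_\psi>0\}$ that belong to the arctangent functions.

We intersect the event (2), the events of Lemma 3 for the sets $B_t$, and the events of Propositions 2 and 3 for all $t<T$ and $\psi\in\Psi_{t+1}$. These are countably many events of probability one. On their intersection (ii) and (iii) are equivalent by Lemma 3.

Assume (ii). Then $N_n(\{v_\psi>0\},h_n)/n\to0$ for every $\psi\in\Psi_{t+1}$, so the prediction errors converge by Propositions 2 and 3. Together with (2), Proposition 1 gives (i).

Assume (i). Then both $\hat P_n$ and $\hat P_n*k_{h_n}$ converge weakly to $P$. The characteristic function of $P$ does not vanish near the origin, so that of $h_nZ$ tends to one there. Hence $h_nZ\to0$ in probability. Every coordinate of $Z$ is almost surely nonzero, and thus $h_n\to0$. By Lemma 1 the prediction errors converge. Propositions 2 and 3 now give $N_n(\{v_\psi>0\},h_n)/n\to0$ for the arctangent functions, and subadditivity yields (ii). ∎

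**Corollary 1.** *Let $P$ have a finite $r$th moment. Almost surely, for every kernel and every sequence of bandwidths, the conditions*
$$
h_n\to0\qquad\text{and}\qquad n\prod_{l\le D_{T-1}}h_n^{(l)}\to\infty\tag{8}
$$
*imply $\mathsf{dl}_r(\mathbb P,\mathbb P_{n,h_n})\to0$. If $P$ has a Lebesgue density, they are also necessary.*

*Proof.* Under (8) we have $n\prod_{l\le D_t}h_n^{(l)}\to\infty$ for every $t<T$. Letting first $n$ and then $R$ tend to infinity in (5) gives (iii).

Suppose that $P$ has a density. Then $P_{T-1}(B_{T-1})=1$, and $P_{T-1}$ has a density $f_{T-1}$. Put $\lambda_n=n\prod_{l\le D_{T-1}}h_n^{(l)}$. Each cell at stage $T-1$ has volume $\lambda_n/n$, so
$$
\gamma_n(B_{T-1},h_n)\ge\int\min\{f_{T-1}(x),1/\lambda_n\}\,dx.
$$
The right side tends to zero only if $\lambda_n\to\infty$. ∎

**Remark 2.** Theorem 1 also holds along subsequences, since the missing bandwidths can be filled in with $n^{-1/(2M)}$, which satisfies (8). For a fixed kernel and deterministic bandwidths, convergence in probability therefore forces every subsequence to have a further subsequence satisfying (iii). Thus convergence in probability and almost sure convergence are equivalent in this case.

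## 6. Limit models for small bandwidths

In this section, apart from its last paragraph, $P$ has a density $f$ with marginal densities $f_t$, and the bandwidths are scalar.

Let $\tau\in\{0,\dots,T-1\}$ and $\lambda\in(0,\infty]$. A sequence $h_n\to0$ has *type* $(\tau,\lambda)$ if
$$
nh_n^{D_\tau}\to\lambda\qquad\text{and, in case }\tau<T-1,\qquad nh_n^{D_{\tau+1}}\to0.
$$
For $\tau=0$ only $\lambda=\infty$ occurs. Every sequence $h_n\to0$ has a subsequence of some type. Indeed, pass to a subsequence along which $nh_n^{D_t}$ converges in $[0,\infty]$ for all $0\le t<T$, and let $\tau$ be the last of these indices with a positive limit. Condition (8) is the type $(T-1,\infty)$.

We split paths as $(x,w)$, where $x$ consists of the first $\tau$ stages. Accordingly we write $\xi_i=(x_i,w_i)$, and $F=X_{\tau+1:T}$ for the future of $X$.

**Definition 4.** The model $\mathbb P^{\tau,\lambda}$ has values $X\sim P$ and the side information $W_{\tau+1}=F$. If $\lambda<\infty$, it has in addition the side information
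$$
W_\tau=\Theta:=\frac{k^\tau(U)\,\delta_F+\sum_jk^\tau(U_j)\,\delta_{F_j}}{k^\tau(U)+\sum_jk^\tau(U_j)}.
$$
Here $U\sim k^\tau$ is independent of $X$. Given $(X,U)$, the points $(U_j,F_j)$ form a Poisson process on $\mathbb R^{D_\tau}\times\mathbb R^{M-D_\tau}$ with intensity $\lambda f(X_{1:\tau},w)\,du\,dw$. There is no other side information.

The sum in the denominator has conditional mean $\lambda f_\tau(X_{1:\tau})$, so $\Theta$ is a well-defined random probability measure. At stage $\tau$ the decision maker sees a weighted list of possible futures, one of which is the true one. At stage $\tau+1$ the entire future is known. The model $\mathbb P^{T-1,\infty}$ has distance zero from $\mathbb P$, whereas $\mathbb P^{0,\infty}$ discloses everything at the first stage.

**Theorem 2 (limits of the smoothed models).** *Let $P$ have a density and a finite $r$th moment. Almost surely, for every kernel, every $(\tau,\lambda)$, and every sequence of scalar bandwidths of type $(\tau,\lambda)$,*
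$$
\mathsf{dl}_r(\mathbb P^{\tau,\lambda},\mathbb P_{n,h_n})\to0.
$$
*In particular, $\mathsf{dl}_r(\mathbb P,\mathbb P_{n,h_n})\to\mathsf{dl}_r(\mathbb P,\mathbb P^{\tau,\lambda})$. This limit is positive unless $(\tau,\lambda)=(T-1,\infty)$.*

A subsequence of a given type can be completed to a sequence of that type. The theorem therefore describes all limit points for scalar $h_n\to0$.

We need two lemmas, both proved in Appendix A. The first explains why the future is known at stage $\tau+1$.

**Lemma 4.** *Fix $t\ge1$. Almost surely, for every positive sequence with $ns_n^{D_t}\to0$, the fraction of indices $i\le n$ such that $\|\xi_{i,1:t}-\xi_{i',1:t}\|\le s_n$ for some other $i'\le n$ tends to zero.*

The second lemma is a local law of large numbers for $\lambda<\infty$, in which case $\tau\ge1$. For $x\in\mathbb R^{D_\tau}$ consider the finite measures
$$
\Gamma_n(x)=\frac1n\sum_{i=1}^nk^\tau_{h_n}(x-x_i)\,\delta_{w_i},\qquad\Gamma(x)=\frac1\lambda\sum_jk^\tau(U_j)\,\delta_{F_j},
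$$
where now the Poisson intensity is $\lambda f(x,w)\,du\,dw$. Write $|\Gamma|$ for the mass and $\bar\Gamma=\Gamma/|\Gamma|$. By Bayes' formula,
$$
\Theta_n:=\bar\Gamma_n(Y_{1:\tau})
$$
is the conditional law of $w_I$ given $Y_{1:\tau}$.

The Mecke formula [14, Theorem 4.1] states that a Poisson process $\Pi$ with intensity $\Lambda$ satisfies $\mathbb E\sum_{z\in\Pi}u(z,\Pi)=\int\mathbb E\,u(z,\Pi+\delta_z)\Lambda(dz)$ for measurable $u\ge0$. Applied to $\Gamma(x)$, it gives
$$
\mathbb E\,u(X_{1:\tau},\Theta,F)=\int\mathbb E\int u\big(x,\bar\Gamma(x),w\big)\,\Gamma(x)(dw)\,dx.\tag{9}
$$
In particular, $\Theta$ is the conditional law of $F$ given $(X_{1:\tau},\Theta)$.

Let $H(x,\theta)\in[0,1]$ be a Lipschitz function of a point and a probability measure. Put $\tilde H(x,\Gamma)=|\Gamma|\,H(x,\bar\Gamma)$, with $\tilde H(x,0)=0$. Writing $x=(y,z)\in\mathbb R^{D_{\tau-1}}\times\mathbb R^{m_\tau}$, define
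$$
G_n^H(y)=\int\tilde H\big(x,\Gamma_n(x)\big)\,dz,\qquad G^H(y)=\int\mathbb E\,\tilde H\big(x,\Gamma(x)\big)\,dz.
$$
Then $G_n^1$ is the density of $Y_{1:\tau-1}$, and $G_n^H/G_n^1$ is the conditional expectation of $H(Y_{1:\tau},\Theta_n)$ given $Y_{1:\tau-1}$. By (9), $G^1$ and $G^H/G^1$ have the same meaning for $(X_{1:\tau},\Theta)$. For $\tau=1$ the variable $y$ is absent, and these functions are numbers.

**Lemma 5.** *Fix $\tau\ge1$ and $H$. Almost surely, for every kernel, every $\lambda\in(0,\infty)$, and every sequence with $nh_n^{D_\tau}\to\lambda$, we have $\|G_n^H-G^H\|_1\to0$.*

*Proof of Theorem 2.* We add side information to $Y$ without changing its filtration and then apply Proposition 1. Only countably many of the preceding almost sure statements will be used, and their events depend neither on $k$ nor on $\lambda$ nor on the bandwidths. We fix a sample in their intersection. Convergence in probability and in law below refers to $(I,Z)$.

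*Side information.* If $\tau=T-1$, put $\hat w_n=Y_T$. Otherwise put $\hat w_n=w_{\hat I}$, where $\hat I$ is the smallest index minimizing $\|\xi_{i,1:\tau+1}-Y_{1:\tau+1}\|$. In the second case $\hat I=I$ whenever $\|Z\|\le R$ and no other history of length $\tau+1$ lies within $2Rh_n$ of the $I$th one. By Lemma 4, the probability of $\hat I=I$ tends to one. In both cases
$$
\hat w_n-w_I\to0\quad\text{in probability}.\tag{10}
$$
Let $S^n$ have values $Y$, side information $\hat w_n$ at stage $\tau+1$, and, if $\lambda<\infty$, side information $\Theta_n$ at stage $\tau$. It generates the same filtration as $Y$. Let $S$ be the process of $\mathbb P^{\tau,\lambda}$.

*Convergence in law.* The moments of the values converge by (2). If $\lambda=\infty$, then $S^n\to S$ in law by (2) and (10).

If $\lambda<\infty$, apply Lemma 5 to a countable convergence determining family of functions $H$ and integrate over $y$. This shows that $(Y_{1:\tau},\Theta_n)\to(X_{1:\tau},\Theta)$ in law. Given these pairs, $w_I$ and $F$ have the conditional laws $\Theta_n$ and $\Theta$. The map $(x,\theta)\mapsto\delta_x\otimes\delta_\theta\otimes\theta$ is weakly continuous, so $(Y_{1:\tau},\Theta_n,w_I)\to(X_{1:\tau},\Theta,F)$ in law. Since $Y_{\tau+1:T}-w_I\to0$ in probability, (10) again yields $S^n\to S$ in law.

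*Prediction errors.* Fix $1\le t<T$ and $\psi\in\Psi_{t+1}$. We verify (1) in four cases, which cover all possibilities.

(a) Let $t>\tau$. Then $S_{t+1}$ is a function of $S_{1:t}$, and the right side of (1) is zero.

(b) Let $\lambda=\infty$ and $t\le\tau$, or let $\lambda<\infty$ and $t\le\tau-2$. There is no side information up to stage $t$, and $\psi(S_{t+1})=\psi'(X)$ for a Lipschitz function $\psi'$ on $\Xi$. By (10), $\psi(S^n_{t+1})-\psi'(Y)\to0$ in probability. Moreover $nh_n^{D_t}\to\infty$, so $N_n(\mathbb R^{D_t},h_n)/n\to0$ by (5) and Lemma 3. The prediction errors converge by Propositions 2 and 3, applied to $\psi'$.

(c) Let $\lambda<\infty$ and $t=\tau$. Now $\psi(S_{\tau+1})=\psi'(F)$ for a bounded Lipschitz function $\psi'$, and $\psi(S^n_{\tau+1})-\psi'(w_I)\to0$ in probability. The prediction error for $S^n$ is thus $\mathsf E_n\operatorname{var}_{\Theta_n}(\psi')+o(1)$. The variance is a bounded continuous function of the measure. The limit is therefore $\mathbb E\operatorname{var}_\Theta(\psi')$, which is the prediction error for $S$.

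(d) Let $\lambda<\infty$ and $t=\tau-1$. With $H((y,z),\theta)=\psi(z,\theta)$, the prediction error for $S^n$ equals
$$
\mathsf E_n\psi(S^n_\tau)^2-\int\frac{G_n^H(y)^2}{G_n^1(y)}\,dy,
$$
where $0/0=0$, and the analogous formula holds for $S$. The first term converges by convergence in law. The function $(a,b)\mapsto a^2/b$ is Lipschitz on $\{0\le a\le b\}$, so the integral converges by Lemma 5 for $H$ and for the constant $1$.

Proposition 1 gives the first assertion, and the triangle inequality gives the second. For every type other than $(T-1,\infty)$ condition (8) fails, so the limit is positive by Corollary 1. ∎

**Example 2 (uniform kernel).** Let $k$ be uniform on a unit cube, and let the bandwidths have type $(\tau,\lambda)$ with $\lambda<\infty$. Given $X_{1:\tau}=x$, the measure $\Theta$ is the empirical measure of $1+N$ independent draws from the true conditional law of the future, where $N$ is Poisson with mean $\lambda f_\tau(x)$. Let $\psi:\Xi\to[0,1]$ be Lipschitz, with conditional variance $v$ given the first $\tau$ stages. Its expected empirical variance given $x$ and $N$ is $v(x)N/(N+1)$. Theorem 2 and Lemma 1 therefore give, almost surely,
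$$
V_\tau(\psi;\mathbb P)-V_\tau(\psi;\mathbb P_{n,h_n})\longrightarrow\frac1\lambda\int v(x)\big(1-e^{-\lambda f_\tau(x)}\big)\,dx.
$$
This is the exact amount by which the smoothed model underestimates the optimal prediction error in the limit.

**Example 3 (the univariate bandwidth).** Consider a scalar process with a density, smoothed in every stage with the usual univariate bandwidth $h_n=cn^{-1/5}$. The model is consistent if and only if $T\le5$. For $T\ge6$ it converges to $\mathbb P^{5,c^5}$.

**Choice of the bandwidth.** Theorem 1 also gives a selection rule that is consistent for every $P$ with a finite $r$th moment, with or without a density, and for every kernel. Put $d=D_{T-1}$. For $n\ge2$ let $\hat h_n$ be the smallest of the scalar bandwidths $1,2^{-1},\dots,2^{-n}$ with
$$
N_n(\mathbb R^d,\hat h_n)\le n/\log n,
$$
and let $\hat h_n=1$ if there is none. For a fixed scalar $h$,
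$$
N_n(\mathbb R^d,h)\le(2R/h+2)^d+R^{-1}\sum_{i\le n}\|\xi_i\|.
$$
With $R=n^{1/(d+1)}$ this is almost surely $O(n^{d/(d+1)})$. Every fixed dyadic bandwidth $h\le1$ is thus eventually admissible, so $\hat h_n\to0$. The counts at earlier stages are no larger than the count at stage $T-1$. Condition (ii) holds, and $\mathsf{dl}_r(\mathbb P,\mathbb P_{n,\hat h_n})\to0$ almost surely.

## 7. Summary

For independent paths, and for laws and kernels with finite $r$th moments, convergence of the smoothed empirical measure in nested distance is decided by a count. The bandwidths must tend to zero, and the branching histories must occupy $o(n)$ cells. No regularity of the process or the kernel is needed, and the statement holds on a single event of probability one for all choices of bandwidths.

For a law with a density, the threshold is governed by the dimension of a path without its last stage. Scalar bandwidths at or below this threshold lead, along subsequences, to explicit limits in which the decision maker learns the future too early.

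## Appendix A. Proofs

*Proof of Lemma 3.* Put $d=D_t$. For $p\in[0,1]$ we have $(1-e^{-1})\min\{np,1\}\le1-(1-p)^n\le\min\{np,1\}$. Hence, for every deterministic $h$,
$$
(1-e^{-1})\,\gamma_n(A,h)\le\mathbb E\,N_n(A,h)/n\le\gamma_n(A,h).
$$
In view of (3), it suffices to prove that $\Phi_n(j)=N_n(A,2^{-j})/n$ satisfies
$$
\sup_{j\in\mathbb N_0^d}|\Phi_n(j)-\mathbb E\,\Phi_n(j)|\to0\quad\text{almost surely}.\tag{11}
$$
We allow the level $\infty$, which stands for the partition of a coordinate into points. The function $\Phi_n$ is nondecreasing in $j$, takes values in $[0,1]$, and changes by at most $1/n$ when one observation is changed.

Let $p_l(a)$ be the probability that the $l$th coordinates of two independent histories lie in the same dyadic interval of level $a$. It decreases to $p_l(\infty)$. The level sets of $\lfloor n^3p_l\rfloor$ divide $\mathbb N_0$ into at most $n^3+1$ intervals. The minimum $a'$ and the supremum $a''\le\infty$ of each interval satisfy $p_l(a')-p_l(a'')\le n^{-3}$.

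Taking products, we cover $\mathbb N_0^d$ by at most $(n^3+1)^d$ deterministic brackets $\{j'\le j\le j''\}$. The grids $j'$ and $j''$ induce different partitions of the sample with probability at most $\binom n2dn^{-3}\le d/n$. Thus $\mathbb E\,\Phi_n(j'')-\mathbb E\,\Phi_n(j')\le d/n$. By monotonicity and McDiarmid's inequality at the endpoints, the supremum in (11) exceeds $\varepsilon+d/n$ with probability at most $2(n^3+1)^de^{-2n\varepsilon^2}$. This is summable. ∎

*Proof of Lemma 4.* Put $d=D_t$, and first take $s_n=\varepsilon n^{-1/d}$ with $\varepsilon>0$ rational. Let $Q(x,s)$ be the closed cube with center $x$ and side $2s$. The expected fraction is at most
$$
\int\min\{1,nP_t(Q(x,s_n))\}\,P_t(dx).
$$
By the Lebesgue differentiation theorem and dominated convergence, this tends to $\int\min\{1,(2\varepsilon)^df_t\}\,dP_t$.

Call a point isolated if no other point lies within distance $s_n$. A cube $Q(x,s_n)$ contains at most $2^d$ isolated points. Adding a point therefore changes their number by an amount between $-2^d$ and $1$, and moving a point changes it by at most $2^d+1$. By McDiarmid's inequality and the Borel–Cantelli lemma, the fraction almost surely differs from its mean by $o(1)$, for all rational $\varepsilon$ at once.

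Any sequence with $ns_n^d\to0$ is eventually below $\varepsilon n^{-1/d}$, and the fraction is monotone in the radius. Letting $\varepsilon\to0$ proves the claim. ∎

*Proof of Lemma 5.* Let $\|\cdot\|_{\mathrm{TV}}$ be the total variation norm, which dominates our metric on probability measures. For nonzero finite measures, $|\Gamma'|\,\|\bar\Gamma-\bar\Gamma'\|_{\mathrm{TV}}\le2\|\Gamma-\Gamma'\|_{\mathrm{TV}}$. With $L=1+2\operatorname{Lip}(H)$ it follows that
$$
|\tilde H(x,\Gamma)-\tilde H(x,\Gamma')|\le L\|\Gamma-\Gamma'\|_{\mathrm{TV}},\tag{12}
$$
and this remains true if one of the measures is zero.

*Reduction to countably many kernels.* Put $d=D_\tau$ and $b_n=n^{-1/d}$. Dilation is continuous in $L^1$, so the densities $\kappa_n=k^\tau_{h_n/b_n}$ converge in $L^1$ to $\kappa=k^\tau_{\lambda^{1/d}}$. We have
$$
\Gamma_n(x)=\sum_{i=1}^n\kappa_n\Big(\frac{x-x_i}{b_n}\Big)\delta_{w_i}.
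$$
After rescaling the Poisson points by $\lambda^{1/d}$, the measure $\Gamma(x)$ takes the form $\sum_j\kappa(U_j)\delta_{F_j}$, with intensity $f(x,w)\,du\,dw$.

Regard $G_n^H$ and $G^H$ as functions of the density appearing in these representations. By (12), both are $L$-Lipschitz maps from $L^1$ to $L^1$. It therefore suffices to treat $\kappa_n=\kappa$, for $\kappa$ in a fixed countable set of bounded, compactly supported densities that is dense among all densities. Changing one observation changes $\|G_n^H-G^H\|_1$ by at most $2L/n$. By McDiarmid's inequality it remains to show that the mean of this norm tends to zero.

*Bias.* Replace the sample size $n$ by an independent Poisson number $n'$ with mean $n$, keeping $b_n$ fixed. By (12) this changes $\mathbb E\,G_n^H$ by at most $L\,\mathbb E|n'-n|/n\le Ln^{-1/2}$ in $L^1$.

For fixed $x$ the points $((x-x_i)/b_n,w_i)$, $i\le n'$, form a Poisson process with intensity $f(x-b_nu,w)\,du\,dw$. Couple it with the process of intensity $f(x,w)\,du\,dw$ by letting the two share a Poisson process with the minimum of the intensities. Using (12) and integrating over $x$, we get
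$$
\|\mathbb E\,G_n^H-G^H\|_1\le Ln^{-1/2}+L\int\kappa(u)\iint|f(x-b_nu,w)-f(x,w)|\,dx\,dw\,du.
$$
This tends to zero by the continuity of translation in $L^1$.

*Fluctuation.* Let $\kappa'$ be the marginal of $\kappa$ on the first $d'=D_{\tau-1}$ coordinates. It is bounded. Put $q_n=f_{\tau-1}*\kappa'_{b_n}$. For $\tau=1$ both $\kappa'$ and $q_n$ are the number $1$. By (12), deleting the $i$th term of $\Gamma_n$ changes $G_n^H(y)$ by at most $\frac Ln\kappa'_{b_n}(y-\xi_{i,1:\tau-1})$. The Efron–Stein inequality [8, Theorem 3.1] bounds the variance by the sum of the mean squares of these changes. Hence
$$
\operatorname{var}G_n^H(y)\le\varepsilon_n^2\,q_n(y),\qquad\varepsilon_n^2=\frac{L^2\|\kappa'\|_\infty}{nb_n^{d'}},
$$
and $\varepsilon_n\to0$ because $d'<d$. This finishes the proof for $\tau=1$.

For $\tau\ge2$ we also use $G_n^H\ge0$ and $\mathbb E\,G_n^H\le q_n$. With the Cauchy–Schwarz inequality on the cube $[-R,R]^{d'}$ we obtain
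$$
\mathbb E\|G_n^H-\mathbb E\,G_n^H\|_1\le\varepsilon_n(2R)^{d'/2}+2\int_{\|y\|>R}q_n(y)\,dy.
$$
The densities $q_n$ are tight. Letting first $n$ and then $R$ tend to infinity completes the proof. ∎
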